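# Exact Cancellation between Misspecification Aversion and Ambiguity Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Formenti (2026) shows that a decision maker who is more averse both to misspecification and to ambiguity is more uncertainty averse, and asks for a converse. We study when even the weakest converse fails for his Bayesian criterion with a Kullback–Leibler penalty. That is, we ask when two decision makers with the same utility, structured models and prior, but different attitudes, have identical preferences.

Let $\lambda$ be the weight of the penalty and $\xi$ the tolerance of an exponential ambiguity index. Suppose that $\lambda_1<\lambda_2\le\xi_2<\xi_1\le\infty$. On every compact metrizable state space, and for every non-Dirac predictive distribution, we show that there is exactly one prior under which $(\lambda_1,\xi_1)$ and $(\lambda_2,\xi_2)$ give the same value to every act.

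These are the only examples among concave $C^3$ ambiguity indexes, provided the prior involves both risk and ambiguity and its predictive distribution has infinite support. Under the same assumptions, no three attitudes give the same preference. A two-state example shows that the classification needs the support assumption. In games whose structured sets are the faces of the simplex of conjectures, the construction gives two specifications of attitudes with the same self-confirming equilibria for all payoffs and feedback.

# 1 Introduction

This work studies whether choices distinguish a fear that one's models are wrong from a dislike of not knowing which of them fits best.

Formenti (2026) builds a theory of self-confirming equilibrium on the two-layer preferences of Cerreia-Vioglio, Hansen, Maccheroni and Marinacci (2026). A statistical distance $c$ measures the first concern, and an aggregator $J$ measures the second. His comparative statics order players by the inequalities $c^1\le c^2$ and $J^1\le J^2$, and his Appendix C proves that these imply greater uncertainty aversion in the behavioral sense. He remarks that the converse does not hold in general, and lists a behavioral characterization among the open directions of the thesis.

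The least one could ask of a converse is that two decision makers, each more uncertainty averse than the other, have the same attitudes. We construct examples in which this fails within the leading specification of the thesis, with beliefs held fixed. One decision maker is strictly more averse to misspecification, the other is strictly more averse to ambiguity, and the two differences cancel for every act at every scale. For smooth concave ambiguity indexes, nondegenerate priors and predictive distributions with infinite support, we then prove that there are no other examples.

The material is arranged as follows:

- Section 1.1 discusses earlier work and the ideas we borrow.
- Section 1.2 fixes notation.
- Chapter 2 states the construction, the classification, and their consequences for finite environments and games.
- Appendix A contains auxiliary lemmas, and Appendix B the proofs.

## 1.1 Comparing Attitudes, from One Layer to Two

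### Comparative Uncertainty Aversion

Following Ghirardato and Marinacci (2002), one decision maker is more uncertainty averse than another if she accepts fewer acts in place of constants. With a single layer, this comparison can be read from the primitives. It is an inequality between ambiguity indexes for unbounded variational preferences (Maccheroni, Marinacci and Rustichini, 2006). For smooth ambiguity preferences compared across common priors, it is a comparison of concavity (Klibanoff, Marinacci and Mukerji, 2005). With two layers, there is the further question of how the total aversion divides between them.

### Equivalent Representations

The criterion with two entropic layers goes back to Hansen and Sargent (2007); see also Hansen and Miao (2018). When its two parameters agree, it reduces to a multiplier criterion centered at the predictive distribution, a model axiomatized by Strzalecki (2011).

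The closest recent work we know is Hashidate (2026). He studies this reduction as an identity required for *every* model set and prior, and shows that only matched parameters make the penalty on the joint law of model and state a single relative entropy. We ask for equality under *one* prior, and allow both criteria to have unmatched parameters.

In the smooth ambiguity model, Denti and Pomatto (2022) obtain identification when the state reveals the model. We make no such assumption. A recent preprint (arXiv:2612.40102) obtains Dirichlet and Pitman–Yor priors in that model from probabilistic sophistication. To our knowledge, neither Theorem 2.5 for $\lambda_2<\xi_2$ nor Theorems 2.7 and 2.8 has appeared before.

### Random Weighted Averages

Our main tool is the formula of Tsilevich (1997) for averages with the random weights of Pitman and Yor (1997). See Pitman (2018, equation (22)) for the formula and its history. Lemma A.1 restates it. Existence in the boundary case $\lambda_2=\xi_2$ of our construction is a direct translation of this formula, and Proposition 2.6 follows quickly from it.

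Such weights change an exponent at the cost of changing the underlying measure. Oesting (2018) makes a similar passage between representations of max-stable processes. To keep the prior unchanged, we compose two such operations and take a fixed point, in the spirit of the smoothing transformation of Durrett and Liggett (1983).

The classification uses an Arrow–Pratt expansion, carried one order beyond the quadratic approximation of Maccheroni, Marinacci and Ruffino (2013), and a splitting argument of the type introduced by Brezis and Lieb (1983).

## 1.2 Mathematical Preliminaries and Notation

Let $S$ be a compact metrizable state space. Let $\Delta=\Delta(S)$ be its set of Borel probabilities, with the weak* topology. For a bounded Borel function $h$, write $q[h]=\int h\,dq$. We call $h$ *positive* if also $\inf h>0$.

A *prior* is a Borel probability $\mu$ on $\Delta$. The set of structured models can be any compact set containing $\operatorname{supp}\mu$. We write $\mathbb E$ for integration of $q$ against $\mu$. The *predictive distribution* $\bar q$ is defined by $\bar q[h]=\mathbb E\,q[h]$. The priors with a given predictive distribution form a nonempty compact convex set. For $q\in\Delta$, let $\hat q$ be the law of $\delta_s$ when $s$ has law $q$. The map $q\mapsto\hat q$ is continuous.

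For a positive random variable $Z$, let $\|Z\|_r=(\mathbb E Z^r)^{1/r}$ if $r>0$, and $\|Z\|_0=\exp\mathbb E\log Z$. A second subscript, when present, names the prior.

Decision makers share a utility function with range $\mathbb R$, so an *act* is a bounded Borel function $f:S\to\mathbb R$ measured in utils. All our criteria are continuous in the supremum norm, so it would be equivalent to use simple acts. For $\lambda>0$, we have (Dupuis and Ellis, 1997, Proposition 1.4.2)

$$
W_\lambda(f,q):=\min_{p\in\Delta}\{p[f]+\lambda\,\mathrm{KL}(p\|q)\}=-\lambda\log q[e^{-f/\lambda}].
$$

# 2 Twin Attitudes

We first define twin attitudes and give an elementary example. Second, we construct twins for every nested pair of parameters. Third, we show that this construction is exhaustive for nondegenerate priors whose predictive distribution has infinite support. Finally, we turn to finite sets of models and to games.

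## 2.1 Bayesian Criteria with a Common Prior

We use the criterion of Formenti (2026, Example 2.2) with the Kullback–Leibler distance.

**Definition 2.1.** An *attitude* is a pair $(\lambda,\phi)$, where $\lambda\in(0,\infty)$ and $\phi:\mathbb R\to\mathbb R$ is concave and $C^3$, with $\phi'>0$. Positive affine transformations of $\phi$ give the same attitude. Under a prior $\mu$, the value of an act is

$$
V^\mu_{\lambda,\phi}(f)=\phi^{-1}\big(\mathbb E\,\phi(W_\lambda(f,q))\big).
$$

The attitude is *entropic*, and is written $(\lambda,\xi)$, if $\phi(t)=-e^{-t/\xi}$ for some $\xi\in(0,\infty)$, or if $\phi(t)=t$, in which case $\xi=\infty$.

Lower $\lambda$ means more aversion to misspecification, and lower $\xi$ more aversion to ambiguity. Given two attitudes, we abbreviate their criteria to $V_1^\mu$ and $V_2^\mu$. Both assign the value $x$ to the constant act $x$. Hence the first is more uncertainty averse exactly when $V_1^\mu\le V_2^\mu$, and the two preferences coincide exactly when $V_1^\mu=V_2^\mu$.

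**Definition 2.2.** Two distinct attitudes are *twins under $\mu$* if $V_1^\mu=V_2^\mu$. A prior is *nondegenerate* if it is neither a point mass nor concentrated on Dirac measures.

Nondegeneracy removes two trivial cases. A point mass leaves no ambiguity, so $\phi$ is irrelevant. A prior concentrated on Dirac measures leaves no risk within any model, so $\lambda$ is irrelevant.

For entropic attitudes, it is convenient to set $a=1/\lambda$, $b=1/\xi$ and $g=e^{-f}$. Then

$$
e^{-V^\mu_{\lambda,\xi}(f)}=N^\mu_{a,b}(g):=\big\|\,q[g^a]^{1/a}\big\|_{b,\mu}.\tag{2.1}
$$

**Example 2.3.** Take two states. Let the probability of the first be $P=1/(1+Z^2)$, where $Z$ is Cauchy with location $m$ and scale $s$. The Poisson formula for the harmonic function $z\mapsto\log|z+ix|^2$ on the upper half-plane gives

$$
\mathbb E\log(x^2+Z^2)=\log\big((x+s)^2+m^2\big),\qquad x>0.\tag{2.2}
$$

By homogeneity it suffices to consider $g=(x,1)$, for which

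$$
N^\mu_{2,0}(g)^2=\frac{(x+s)^2+m^2}{(1+s)^2+m^2}.\tag{2.3}
$$

When $(m,s)=(0,1)$, the law of $P$ is the Jeffreys prior $\mathrm{Beta}(\frac12,\frac12)$, and $N^\mu_{2,0}(g)=(x+1)/2=N^\mu_{1,1}(g)$. The ambiguity neutral attitude $(\frac12,\infty)$ and the ambiguity averse attitude $(1,1)$ are therefore twins.

## 2.2 Existence of Twins

**Definition 2.4.** Two attitudes are *nested* if they are entropic and can be labeled so that

$$
\lambda_1<\lambda_2\le\xi_2<\xi_1\le\infty.
$$

We always use this labeling. The first attitude is strictly more averse to misspecification and strictly less averse to ambiguity, so Formenti's order does not rank the pair.

**Theorem 2.5.** *Fix two nested attitudes and a non-Dirac $\bar q\in\Delta(S)$. There is exactly one prior with predictive distribution $\bar q$ under which they are twins. Its support is $\Delta(\operatorname{supp}\bar q)$. In particular, it is nondegenerate.*

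*Proof.* See Appendix B. ∎

No relation is imposed between the sizes of the two differences. For example, $(1-\varepsilon,\infty)$ and $(1,2)$ are nested for every $\varepsilon\in(0,1)$. An arbitrarily small increase in misspecification aversion can thus replace all of the second decision maker's ambiguity aversion. Suppose that the admissible structured sets are $\Delta(\operatorname{supp}\bar q)$, with the prior of the theorem, and all singletons. The first decision maker is then more uncertainty averse at every admissible set, although only the second is ambiguity averse.

Other priors with the same support and predictive distribution rank the pair strictly, in either direction.

**Proposition 2.6.** *Under the assumptions of Theorem 2.5, there are priors $\mu^-$ and $\mu^+$, both with predictive distribution $\bar q$ and support $\Delta(\operatorname{supp}\bar q)$, such that*

$$
V_1^{\mu^-}(f)<V_2^{\mu^-}(f)\qquad\text{and}\qquad V_1^{\mu^+}(f)>V_2^{\mu^+}(f)
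$$

*for every act $f$ that is not $\bar q$-almost surely constant.*

*Proof.* See Appendix B. ∎

## 2.3 A Classification of Twins

A general ambiguity index has infinitely many degrees of freedom, so one might expect many more twins. The next two results rule this out under conditions on the predictive distribution.

**Theorem 2.7.** *Let $\mu$ be nondegenerate, and suppose that $\bar q$ is not the uniform distribution on two points. Then any twins under $\mu$ are both entropic, and no attitude has more than one twin under $\mu$.*

*Proof.* See Appendix B. ∎

An observer who knows such a prior and the whole preference can therefore narrow the attitude to at most two candidates. By Theorem 2.5, two cannot be improved to one. Under the same assumptions, twins with $\lambda_2<\xi_2$ do not reduce to a multiplier criterion $W_\lambda(\cdot,\bar q)$, since $(\lambda,\lambda)$ would then be a third candidate.

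**Theorem 2.8.** *Let $\mu$ be nondegenerate, and suppose that $\bar q$ has infinite support. Two attitudes are twins under $\mu$ if and only if they are nested and $\mu$ is the prior given by Theorem 2.5. In particular, if $\operatorname{supp}\mu\ne\Delta(\operatorname{supp}\bar q)$, the prior and the preference determine both $\lambda$ and $\phi$.*

*Proof.* See Appendix B. ∎

Small stakes force both indexes to be exponential or linear. Large losses on rare events then force the parameters to be nested. This second step needs events of arbitrarily small positive probability.

**Example 2.9 (Example 2.3 continued).** Let $(m,s)=(\sqrt3/2,1/2)$. Differentiating (2.2) once and twice at $x=1$ gives $\mathbb EP=1/2$ and $\mathbb EP^2=1/3$. By (2.3),

$$
N^\mu_{2,0}(x,1)^2=\frac{x^2+x+1}{3}=\mathbb E(Px+1-P)^2=N^\mu_{1,2}(x,1)^2.
$$

Thus $(\frac12,\infty)$ and $(1,\frac12)$ are twins on two states, although they are not nested.

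With equally likely states, each such exception disappears once there are enough states.

**Corollary 2.10.** *Fix two distinct attitudes. If they are nested, then for every $n\ge2$ they are twins under a nondegenerate prior whose predictive distribution is uniform on $n$ states. If they are not nested, this holds for only finitely many $n$.*

*Proof.* See Appendix B. ∎

Concavity also matters. For a Dirichlet process prior with concentration $\alpha$, Cifarelli and Regazzini (1990) give $\mathbb E\,q[h]^{-\alpha}=\exp(-\alpha\,\bar q[\log h])$ for positive $h$. With the convex index $\phi(t)=e^{\alpha t/\lambda}$, the criterion therefore equals $\bar q[f]$ for every $\lambda$.

## 2.4 Finite Sets of Models and Games with Feedback

The prior of Theorem 2.5 has infinite support. On a finite state space, a few structured models already give very accurate cancellation at bounded stakes.

**Corollary 2.11.** *Let $S$ have $d$ states, and fix two nested attitudes and a non-Dirac $\bar q$. For every $k\ge2$ there is a nondegenerate prior $\mu_k$ with predictive distribution $\bar q$, supported on at most $\binom{k+d-1}{d-1}$ models, such that*

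$$
\sup_{0\le f\le1}\big|V_1^{\mu_k}(f)-V_2^{\mu_k}(f)\big|\le C\,(1-e^{-1/\lambda_1})^k.
$$

*The constant $C$ depends only on the attitudes.*

*Proof.* See Appendix B. ∎

In a game, the state space of player $i$ is the compact metrizable set $A_{-i}$ of opposing action profiles, and each of her actions defines an act. A mixed profile is a *self-confirming equilibrium under model misspecification* (SCEM) if every action in its support is optimal for some admissible structured set whose members all predict the true distribution of that action's feedback (Formenti, 2026, Section 2.3).

Consider the *faces* $\Delta(C)$, where $C\subseteq A_{-i}$ is nonempty and closed. At a pure profile with continuous feedback, the set of all conjectures consistent with a player's feedback is such a face.

**Corollary 2.12.** *Fix the action spaces and a nested pair of attitudes for each player. Let the admissible structured sets be the faces. There is a full-support prior on each face such that, for all continuous payoffs and all feedback structures, replacing any player's first attitude by her second leaves the set of SCEM unchanged.*

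*Proof.* See Appendix B. ∎

The restriction to faces is essential to the argument. Preferences at a singleton structured set $\{q\}$, with $q$ non-Dirac, reveal $\lambda$.

## 2.5 Conclusions

At a fixed set of structured models, even a common prior and identical preferences do not force Formenti's two primitives to be ordered. For the attitudes of Definition 2.1 and nondegenerate priors with infinitely supported predictive distribution, we have found every such case. The attitudes must be nested, and together with the predictive distribution they determine the prior.

Two questions remain open. The first is to list the non-nested twins on a given finite state space. The second is whether exact cancellation occurs for other divergences.

# Appendix A

The first two lemmas concern random averages, and the last two are expansions at small stakes. Lemma A.1 is known, and we prove it for completeness.

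**Lemma A.1.** *Let $0\le\beta<\sigma<1$. There is a random probability vector $w=(w_k)_{k\ge1}$ with the following properties.*

1. *If $Z_1,Z_2,\dots$ are i.i.d., bounded, bounded away from zero, positive and independent of $w$, then $\|\sum_kw_kZ_k\|_\beta=\|Z_1\|_\sigma$.*
2. *For every nonincreasing, finitely supported probability vector $v$ and every $\varepsilon>0$, the event $\sum_k|w_k-v_k|<\varepsilon$ has positive probability.*

*Proof.* Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit Poisson process. Put $Y_k=\Gamma_k^{-1/\sigma}$ and $Y=\sum_kY_k$, which is finite almost surely. The Laplace functional of a marked Poisson process gives, for $t>0$,

$$
\mathbb E\,e^{-t\sum_kY_kZ_k}
=\exp\Big(-\mathbb E\int_0^\infty\big(1-e^{-tZ_1x^{-1/\sigma}}\big)\,dx\Big)
=\exp\big(-C_\sigma t^\sigma\,\mathbb EZ_1^\sigma\big),
$$

where $0<C_\sigma<\infty$. Hence $\sum_kY_kZ_k$ has the law of $\|Z_1\|_\sigma Y$.

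For $0<r<\sigma$, we have $\mathbb EY^r<\infty$, because $Y^r$ is a constant multiple of $\int_0^\infty(1-e^{-tY})t^{-r-1}dt$. Since also $Y\ge\Gamma_1^{-1/\sigma}$, the variable $\log Y$ is integrable.

Let $w$ have the law of $(Y_k/Y)_k$ under the probability with density $Y^\beta/\mathbb EY^\beta$. If $\beta>0$, the $\beta$-th moment of $\sum_kw_kZ_k$ is

$$
\mathbb E\Big(\sum_kY_kZ_k\Big)^\beta\Big/\,\mathbb EY^\beta=\|Z_1\|_\sigma^\beta.
$$

If $\beta=0$, its expected logarithm is $\mathbb E\log\sum_kY_kZ_k-\mathbb E\log Y=\log\|Z_1\|_\sigma$. This proves (1).

For (2), we may use the original probability, since the density is strictly positive. Let $v$ have $m$ nonzero entries, and choose $K$ with $\Pr(Y\le K)>0$. The vector $(Y_1,\dots,Y_m)$ has a positive density on $\{y_1>\dots>y_m>0\}$. For any $L>0$, it therefore satisfies $|Y_k-Lv_k|<1$ for all $k\le m$ with positive probability.

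The remaining sum $\sum_{k>m}Y_k$ is at most $\sum_{k>m}(\Gamma_k-\Gamma_m)^{-1/\sigma}$, which is a copy of $Y$ independent of $(Y_1,\dots,Y_m)$. Thus $\sum_k|Y_k-Lv_k|\le m+K$ with positive probability. On this event, $\sum_k|w_k-v_k|\le2(m+K)/L$. Take $L$ large. ∎

For a prior $\nu$, let $M_{\sigma,\beta}\nu$ be the law of $\sum_kw_kq_k$, where the $q_k$ are i.i.d. with law $\nu$ and independent of these weights.

**Lemma A.2.** *Let $0\le\beta<\sigma<1$ and $M=M_{\sigma,\beta}$.*

1. *For every positive $h$, we have $\|q[h]\|_{\beta,M\nu}=\|q[h]\|_{\sigma,\nu}$.*
2. *The map $M$ is continuous and preserves the predictive distribution.*
3. *If $S_0\subseteq S$ is closed and $\delta_s\in\operatorname{supp}\nu$ for every $s\in S_0$, then $\Delta(S_0)\subseteq\operatorname{supp}M\nu$.*

*Proof.* Part (1) is Lemma A.1(1) with $Z_k=q_k[h]$.

Independence and $\sum_kw_k=1$ show that the predictive distribution is preserved. If $\nu_n\to\nu$, Skorokhod's representation lets us couple the samples so that $q_k^n\to q_k$ almost surely for every $k$. Use the same weights for all $n$. Dominated convergence gives $\sum_kw_kq_k^n\to\sum_kw_kq_k$ almost surely, proving (2).

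For (3), consider $\sum_{k\le m}v_k\delta_{s_k}$ with $s_k\in S_0$ and $v$ nonincreasing. With positive probability, $w$ is as close as desired to $v$ in $\ell^1$ and $q_k$ is as close as desired to $\delta_{s_k}$ for each $k\le m$. This measure therefore belongs to $\operatorname{supp}M\nu$. Such measures are dense in $\Delta(S_0)$. ∎

A *moment of degree $r$* of a prior is a number $\mathbb E\prod_{l=1}^rq[h_l]$, where the $h_l$ are bounded Borel functions.

**Lemma A.3.** *Fix $a>0$, $b\ge0$, $k\ge2$ and a bounded Borel $h$. The $k$-th derivative of $t\mapsto\log N^\mu_{a,b}(e^{th})$ at zero equals*

$$
\prod_{l=1}^{k-1}(b-la)\;\mathbb E\,q[h]^k
$$

*plus a polynomial, not depending on $\mu$, in finitely many moments of degree less than $k$.*

*Proof.* Put $X=q[e^{ath}]-1=\sum_{m\ge1}(at)^mq[h^m]/m!$ and

$$
D(t)=\sum_{r\ge1}\frac{\prod_{l=1}^{r-1}(b/a-l)}{a\,r!}\,\mathbb EX^r.
$$

For small $t$, these series converge absolutely and uniformly in $q$. The binomial and logarithmic series show that $\log N^\mu_{a,b}(e^{th})$ equals $b^{-1}\log(1+bD(t))$ if $b>0$, and $D(t)$ if $b=0$.

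In the coefficient of $t^k$ in $D$, the term $r=k$ contributes the displayed quantity divided by $k!$. Terms with $r<k$ involve moments of degree $r$, and terms with $r>k$ contribute nothing. Since $D(0)=0$, the coefficient of $t^k$ in each higher power of $D$ involves only lower coefficients of $D$. ∎

**Lemma A.4.** *Let $(\lambda,\phi)$ be an attitude, and put $a=1/\lambda$ and $b(x)=-\phi''(x)/\phi'(x)$. Suppose that $\bar q[h]=0$, and write $m_k=q[h^k]$. For each $x\in\mathbb R$,*

$$
x-V^\mu_{\lambda,\phi}(x-th)=\frac{t^2}{2}D_2+\frac{t^3}{6}D_3+o(t^3),
$$

*where*

$$
D_2=a\,\mathbb E(m_2-m_1^2)+b(x)\,\mathbb Em_1^2,
$$

$$
D_3=a^2\,\mathbb Em_3+3a\,(b(x)-a)\,\mathbb E(m_1m_2)+\big[(b(x)-a)(b(x)-2a)-b'(x)\big]\,\mathbb Em_1^3.
$$

*Proof.* Let $H=x-W_\lambda(x-th,q)$. The cumulant expansion gives, uniformly in $q$,

$$
H=tm_1+\frac{at^2}{2}(m_2-m_1^2)+\frac{a^2t^3}{6}(m_3-3m_1m_2+2m_1^3)+O(t^4).
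$$

Also,

$$
\psi(y):=\frac{\phi(x)-\phi(x-y)}{\phi'(x)}=y+\frac{b(x)}2y^2+\frac{b(x)^2-b'(x)}6y^3+o(y^3).
$$

The quantity to be expanded is $\psi^{-1}(\mathbb E\psi(H))$. Since $\mathbb Em_1=0$, we have $\mathbb E\psi(H)=O(t^2)$, so this quantity equals $\mathbb E\psi(H)+O(t^4)$. Substituting the first expansion into the second gives the result. ∎

# Appendix B

We prove the results of Chapter 2 in order. Write $a_j=1/\lambda_j$ and, for entropic attitudes, $b_j=1/\xi_j$. Nestedness means

$$
0\le b_1<b_2\le a_2<a_1.\tag{B.1}
$$

**Proof of Theorem 2.5.**

*Step 1: Changing the inner parameter.* For $q\in\Delta$, define a prior

$$
R_q=\begin{cases}M_{a_2/a_1,\;b_2/a_1}\,\hat q,&b_2<a_2,\\ \hat q,&b_2=a_2.\end{cases}
$$

For every positive $g$,

$$
\int p[g^{a_1}]^{b_2/a_1}\,dR_q(p)=q[g^{a_2}]^{b_2/a_2}.
$$

In the first case this is Lemma A.2(1) with $h=g^{a_1}$. In the second, both sides equal $q[g^{a_2}]$. Setting $R\mu=\int R_q\,d\mu(q)$ and integrating, we obtain

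$$
N^{R\mu}_{a_1,b_2}=N^\mu_{a_2,b_2}.
$$

The map $q\mapsto R_q$ is continuous, and $R_q$ has predictive distribution $q$. Hence $R$ is continuous and preserves predictive distributions.

*Step 2: Changing the outer parameter.* Let $T\mu=M_{b_2/a_1,\;b_1/a_1}R\mu$, which is well defined by (B.1). By Lemma A.2(1),

$$
N^{T\mu}_{a_1,b_1}(g)^{a_1}
=\|q[g^{a_1}]\|_{b_1/a_1,\,T\mu}
=\|q[g^{a_1}]\|_{b_2/a_1,\,R\mu}
=N^{R\mu}_{a_1,b_2}(g)^{a_1}.
$$

Together with Step 1, this gives

$$
N^{T\mu}_{a_1,b_1}=N^\mu_{a_2,b_2}\qquad\text{for every prior }\mu.\tag{B.2}
$$

*Step 3: Existence.* The map $T$ is a continuous self-map of the nonempty compact convex set of priors with predictive distribution $\bar q$. By the Schauder–Tychonoff theorem, it has a fixed point $\mu$. By (B.2) and (2.1), the attitudes are twins under $\mu$.

*Step 4: Support.* Let $S_0=\operatorname{supp}\bar q$. Since $\mathbb E\,q(S_0)=1$ and $\Delta(S_0)$ is closed, we have $\operatorname{supp}\mu\subseteq\Delta(S_0)$.

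Fix $s\in S_0$. The open sets $G=\{p:p(U)>1-\varepsilon\}$, with $U$ an open neighborhood of $s$ and $\varepsilon\in(0,1)$, form a neighborhood base at $\delta_s$. Since $\bar q(U)>0$, we have $q(U)>0$ with positive $\mu$-probability. For each such $q$, the set $G$ contains a Dirac measure at a point of $\operatorname{supp}q$. Therefore $R_q(G)>0$, by Lemma A.2(3) if $b_2<a_2$ and directly otherwise.

It follows that $\delta_s\in\operatorname{supp}R\mu$ for every $s\in S_0$. Lemma A.2(3) now gives $\Delta(S_0)\subseteq\operatorname{supp}T\mu=\operatorname{supp}\mu$.

*Step 5: Uniqueness.* Let $\mu$ and $\nu$ have predictive distribution $\bar q$, and suppose that both make the attitudes twins. Their moments of degree one agree. Suppose that all their moments of degree less than $k$ agree, where $k\ge2$.

Apply Lemma A.3 to both attitudes under both priors, and subtract. This gives

$$
\Big[\prod_{l=1}^{k-1}(b_1-la_1)-\prod_{l=1}^{k-1}(b_2-la_2)\Big]\int q[h]^k\,d(\mu-\nu)(q)=0.
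$$

By (B.1), $la_1-b_1>la_2-b_2\ge0$ for every $l\ge1$, so the bracket is nonzero. The integral thus vanishes for every $h$. By polarization, all moments of degree $k$ agree.

By induction, $\mu$ and $\nu$ agree on the algebra generated by the maps $q\mapsto q[h]$ with $h$ continuous. This algebra is dense in $C(\Delta)$ by the Stone–Weierstrass theorem, so $\mu=\nu$. ∎

**Proof of Proposition 2.6.** For $r\in(b_1,a_1)$, let $\mu_r=M_{r/a_1,\;b_1/a_1}\hat{\bar q}$. By Lemma A.2, this prior has predictive distribution $\bar q$ and support $\Delta(\operatorname{supp}\bar q)$, and

$$
N^{\mu_r}_{a_1,b_1}(g)=\bar q[g^r]^{1/r}.
$$

Power means increase with their exponent, so $N_{b_2,b_2}\le N_{a_2,b_2}\le N_{a_2,a_2}$. That is,

$$
\bar q[g^{b_2}]^{1/b_2}\le N^{\mu_r}_{a_2,b_2}(g)\le\bar q[g^{a_2}]^{1/a_2}.
$$

If $g$ is not $\bar q$-almost surely constant, then $r\mapsto\bar q[g^r]^{1/r}$ is strictly increasing. Since $V=-\log N$, we may take $r\in(a_2,a_1)$ for $\mu^-$ and $r\in(b_1,b_2)$ for $\mu^+$. ∎

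**Proof of Theorem 2.7.** Let $(\lambda_j,\phi_j)$, $j=1,2$, be twins under $\mu$, and put $b_j(x)=-\phi_j''(x)/\phi_j'(x)\ge0$. Call $h$ *centered* if $\bar q[h]=0$.

*Step 1: Second-order terms.* This step uses only nondegeneracy. By Lemma A.4, for every $x$ and every centered $h$,

$$
(a_1-a_2)\,\mathbb E\operatorname{Var}_q(h)=\big(b_2(x)-b_1(x)\big)\,\mathbb E\,q[h]^2.\tag{B.3}
$$

Some centered $h$ has $\mathbb E\,q[h]^2>0$. Otherwise, testing against a countable dense subset of $C(S)$ would give $q=\bar q$ almost surely. Likewise, some centered $h$ has $\mathbb E\operatorname{Var}_q(h)>0$, since otherwise almost every $q$ would be Dirac.

If $a_1=a_2$, the first choice gives $b_1\equiv b_2$, so the attitudes are equal. We may therefore label them so that $a_1>a_2$. The second choice then shows that $b_2-b_1$ is a constant $\eta>0$. Put

$$
\rho=\frac{a_1-a_2}{a_1-a_2+\eta}\in(0,1).
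$$

Equation (B.3) becomes $\mathbb E\,q[h]^2=\rho\,\bar q[h^2]$ for centered $h$. By polarization, all bounded Borel $h,h'$ satisfy

$$
\mathbb E\big(q[h]\,q[h']\big)=\rho\,\bar q[hh']+(1-\rho)\,\bar q[h]\,\bar q[h'].\tag{B.4}
$$

In particular, $\rho$ is also determined by $\mu$. Moreover, the function

$$
\gamma(x)=(1-\rho)a_j+\rho\,b_j(x)>0
$$

is the same for $j=1$ and $j=2$.

*Step 2: Third-order terms.* The measure $\bar q$ is neither Dirac, by nondegeneracy, nor uniform on two points. Some event therefore has probability outside $\{0,\frac12,1\}$. Centering and rescaling its indicator gives a centered $h$ with $\bar q[h^3]=1$.

In the notation of Lemma A.4, we have $\mathbb Em_3=1$ and, by (B.4), $\mathbb E(m_1m_2)=\rho$. Put $\kappa=\mathbb Em_1^3/\rho^2$. Substituting $b_j-a_j=(\gamma-a_j)/\rho$, the coefficient $D_3$ of attitude $j$ becomes

$$
\big(\kappa(1+\rho)-2\big)a_j^2+\big(3-\kappa(2+\rho)\big)a_j\gamma(x)+\kappa\gamma(x)^2-\kappa\rho\,\gamma'(x).
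$$

Equating the two coefficients and dividing by $a_1-a_2$ gives

$$
\big(\kappa(1+\rho)-2\big)(a_1+a_2)+\big(3-\kappa(2+\rho)\big)\gamma(x)=0\qquad\text{for all }x.\tag{B.5}
$$

Since $a_1+a_2$ and $\gamma(x)$ are positive, if either of their coefficients in (B.5) vanishes, both do. This would give $2/(1+\rho)=3/(2+\rho)$, that is, $\rho=1$. Both coefficients are therefore nonzero.

Hence $\gamma$ is constant. So are $b_1$ and $b_2$, which means that both attitudes are entropic.

*Step 3: At most one twin.* Keep $h$ fixed. The prior determines $\rho$ and $\kappa$, and together with one attitude it determines $\gamma$. Equation (B.5), which is symmetric in the two attitudes, then determines the parameter $a$ of any twin. The identity $\gamma=(1-\rho)a+\rho b$ determines its parameter $b$. ∎

**Proof of Theorem 2.8.** Sufficiency is Theorem 2.5. For necessity, the preceding proof shows that twins are entropic, can be labeled so that $a_1>a_2$ and $b_2>b_1\ge0$, and satisfy (B.4). It remains to prove $b_2\le a_2$. The assertions about $\mu$ then follow from Theorem 2.5.

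Suppose that $\beta:=b_2/a_2>1$. Write $N$ for the common functional in (2.1). Fix an event $B$ with $0<\bar q(B)<1$. By (B.4), $\mathbb E(q(B)q(B^c))>0$, so

$$
\mu\{q:0<q(B)<1\}>0.\tag{B.6}
$$

*Step 1: We have $b_1\le a_1$.* Otherwise $\beta_j=b_j/a_j>1$ for both $j$. For $g_t=\mathbf 1_B+t\mathbf 1_{B^c}$ with $t>0$,

$$
N(g_t)^{b_j}=\mathbb E\big(q(B)+t^{a_j}q(B^c)\big)^{\beta_j}.
$$

As a function of $t^{a_j}\in[0,1]$, the right side is continuously differentiable and positive. Its derivative at zero is $\beta_j\,\mathbb E\big(q(B)^{\beta_j-1}q(B^c)\big)$, which is positive by (B.6). Hence, as $t\downarrow0$,

$$
N(g_t)-\lim_{u\downarrow0}N(g_u)\sim C_jt^{a_j},\qquad C_j>0,
$$

for both $j$. This contradicts $a_1\ne a_2$.

*Step 2: A submodular transform.* Put

$$
K(g)=N(g)^{b_2}=\mathbb E\,q[g^{a_2}]^\beta.
$$

Let $\Theta(y)=y^{b_1/b_2}$ if $b_1>0$, and $\Theta(y)=\log y$ if $b_1=0$. The first attitude's representation gives $\Theta(K(g))=\mathbb E\,\chi(q[g^{a_1}])$, where $\chi(z)$ is $z^{b_1/a_1}$ or $(b_2/a_1)\log z$, respectively. By Step 1, $\chi$ is concave.

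For positive $g,g'$, the numbers $q[(g\vee g')^{a_1}]$ and $q[(g\wedge g')^{a_1}]$ have the same sum as $q[g^{a_1}]$ and $q[g'^{\,a_1}]$, and enclose them. Concavity therefore yields

$$
\Theta(K(g\vee g'))+\Theta(K(g\wedge g'))\le\Theta(K(g))+\Theta(K(g')).\tag{B.7}
$$

*Step 3: A rare large loss adds a constant to $K$.* Fix $C>0$. We construct bounded Borel functions $y_n\ge0$ such that

$$
K(g\vee y_n)\longrightarrow K(g)+C\qquad\text{for every positive }g.\tag{B.8}
$$

Since $\bar q$ has infinite support, there are arbitrarily many disjoint open sets of positive probability. We can thus choose events $B_n$ with $0<\varepsilon_n:=\bar q(B_n)\to0$. Put $e_n=\mathbb E\,q(B_n)^\beta$.

By (B.4), $\mathbb E\,q(B_n)^2\ge\rho\varepsilon_n$. For $z\in[0,1]$, we have $z^2\le(\rho/2)z+(2z/\rho)^\beta$, as one sees by considering $z\le\rho/2$ and $z>\rho/2$ separately. Consequently,

$$
(\rho/2)^{\beta+1}\varepsilon_n\le e_n\le\varepsilon_n.
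$$

Define

$$
L_n=(C/e_n)^{1/\beta},\qquad y_n=L_n^{1/a_2}\mathbf 1_{B_n},\qquad X_n=L_n\,q(B_n).
$$

Then $L_n\to\infty$, $\mathbb EX_n^\beta=C$, and $\mathbb EX_n=O(\varepsilon_n^{1-1/\beta})\to0$.

Fix a positive $g$ and let $H=\sup g^{a_2}$. For large $n$,

$$
q[(g\vee y_n)^{a_2}]=U_n+X_n,\qquad U_n=q[g^{a_2}\mathbf 1_{B_n^c}]\in[0,H].
$$

Also, $U_n\to q[g^{a_2}]$ in $L^1(\mu)$. Thus $(U_n+X_n)^\beta-X_n^\beta$ converges in probability to $q[g^{a_2}]^\beta$.

This difference lies between $0$ and $\beta H(H+X_n)^{\beta-1}$. It is therefore bounded in $L^{\beta/(\beta-1)}(\mu)$, and hence uniformly integrable. Taking expectations proves (B.8).

*Step 4: Contradiction.* Apply (B.7) to $g\vee y_n$ and $g'\vee y_n$. Their maximum is $(g\vee g')\vee y_n$, and their minimum is $(g\wedge g')\vee y_n$. By (B.8), for every $C>0$,

$$
\Theta(C+K(g\vee g'))+\Theta(C+K(g\wedge g'))\le\Theta(C+K(g))+\Theta(C+K(g')).
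$$

For fixed $z\ge0$, we have $(\Theta(C+z)-\Theta(C))/\Theta'(C)\to z$ as $C\to\infty$. Subtracting $2\Theta(C)$, dividing by $\Theta'(C)>0$ and passing to the limit gives

$$
K(g\vee g')+K(g\wedge g')\le K(g)+K(g').
$$

Choose $g^{a_2}=1+\mathbf 1_B$ and $g'^{\,a_2}=1+\mathbf 1_{B^c}$. The inequality becomes

$$
2^\beta+1\le\mathbb E\big[(1+q(B))^\beta+(2-q(B))^\beta\big].
$$

By strict convexity, the integrand is at most $2^\beta+1$, with strict inequality when $0<q(B)<1$. This contradicts (B.6). ∎

**Proof of Corollary 2.10.** The first assertion is Theorem 2.5. For the second, suppose that suitable priors $\mu_n$ exist for infinitely many $n$. Identify the $n$ states with $\{1/n,2/n,\dots,1\}\subset[0,1]$, and pass to a subsequence with $\mu_n\to\mu$. The predictive distribution $\bar q$ of $\mu$ is Lebesgue measure.

Each $\mu_n$ satisfies (B.4) with the same $\rho\in(0,1)$, because $\rho$ is determined by the attitudes. For $h(s)=s-\frac12$, the limit gives $\mathbb E\,q[h]^2=\rho/12$ and $\mathbb E\operatorname{Var}_q(h)=(1-\rho)/12$. Hence $\mu$ is nondegenerate.

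For continuous $f$, the maps $W_{\lambda_j}(f,\cdot)$ are continuous, so $V_1^\mu(f)=V_2^\mu(f)$. Given a bounded Borel $f$, choose uniformly bounded continuous functions $f_k\to f$ in $L^1(\bar q)$. Then $q[e^{-a_jf_k}]\to q[e^{-a_jf}]$ in $L^1(\mu)$, so $V_j^\mu(f_k)\to V_j^\mu(f)$.

The attitudes are thus twins under $\mu$, and Theorem 2.8 shows that they are nested. ∎

**Proof of Corollary 2.11.** Let $\mu$ be the prior of Theorem 2.5. The polynomials of degree at most $k$ on $\Delta$ form a space of dimension $\binom{k+d-1}{d-1}$ that contains the constants. By Carathéodory's theorem, some prior $\mu_k$ with at most this many atoms gives them the same integrals as $\mu$. Since $k\ge2$, it has predictive distribution $\bar q$ and is nondegenerate.

Put $\theta=1-e^{-a_1}$. For $0\le f\le1$ and $j=1,2$, the quantity $z=q[e^{-a_jf}]$ is linear in $q$ and lies in $[1-\theta,1]$. The Taylor coefficients at $1$ of $\log z$, and of $z^r$ for $0<r\le1$, have absolute value at most one. Their Taylor polynomials of degree $k$ thus have error at most $\theta^{k+1}/(1-\theta)$ on this interval. The integrals of $\log z$ or $z^{b_j/a_j}$ under $\mu$ and $\mu_k$ differ by at most twice that amount.

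Finally, $V_j$ is $-a_j^{-1}\mathbb E\log z$ if $b_j=0$, and $-b_j^{-1}\log\mathbb Ez^{b_j/a_j}$ otherwise. The last expectation lies in $[e^{-b_j},1]$, where the logarithm is Lipschitz. The bound follows from $V_1^\mu=V_2^\mu$ and the triangle inequality. ∎

**Proof of Corollary 2.12.** Every nonempty closed $C\subseteq A_{-i}$ is the support of some probability $\bar q_C$, obtained by giving positive weight to each point of a countable dense subset. If $C$ has at least two points, equip $\Delta(C)$ with the prior of Theorem 2.5 for $\bar q_C$ and player $i$'s nested pair. If $C$ is a singleton, there is only one prior, and both attitudes value an act at its payoff on $C$.

The two attitudes now assign the same value to every action at every admissible structured set, whatever the payoffs. Consistency with feedback does not involve attitudes. Both conditions defining SCEM are therefore unchanged. ∎
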